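# The Price of Rank Regularization in Kernel Metric Learning with Noiseless Tags

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression based kernel metric learning (RKML) guards against overfitting by keeping only the top $r$ eigenvectors of the kernel matrix. We ask how accurate it can be when $r$ is tuned perfectly to the data distribution. We assume a bounded kernel, noiseless binary tags given by functions in its Hilbert space, and a target operator of bounded Frobenius norm. For every large sample size $n$, we construct one distribution on which every fixed rank has squared loss $\Omega(\sqrt{\ln n}/n)$, although ridge regularization attains the minimax rate $1/n$. The exponent $1/2$ is exact: every distribution in the model has a rank with expected loss $O(\sqrt{\ln n\,\ln\ln n}/n)$. Both results also hold for noiseless kernel principal component regression, whose standard distribution-free guarantee is $O(\ln n/n)$. The lower bound does not cover rules that choose the rank freely after seeing the training sample.

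## 1. Introduction

Search based image annotation needs a similarity between images that reflects their tags. The RKML algorithm of Feng, Jin and Jain [6] learns one by regressing tag similarities on kernel features. Its solution has a closed form and is automatically positive semi-definite (PSD). Its only regularizer is the rank $r$ at which the kernel matrix is truncated, and its authors argue that this rank balances bias against variance.

How much can tuning the rank achieve? RKML is built from one kernel *principal component regression* (PCR) per tag, and the literature on PCR suggests that nothing should be lost. Tuned PCR is within a constant factor of ridge regression under fixed design [3]. The same holds under Gaussian random design with bounded signal-to-noise ratio [9]. For general bounded kernels the known guarantee has an extra factor $\ln n$ [4], which enters through a matrix concentration inequality and could be an artifact of the proof.

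In this paper, we show that the true factor for the best fixed rank is $(\ln n)^{1/2+o(1)}$. We work in the noiseless, bounded-kernel model of [6], with targets of bounded norm, and prove three results.

1. On a single distribution with one binary tag, every fixed rank loses a factor $\sqrt{\ln n}$ against ridge regularization.
2. On every distribution, some fixed rank has expected loss $O(\sqrt{\ln n\ln\ln n}/n)$. No eigengap or eigenvalue decay is needed.
3. When one rank must serve $m\ge\ln n$ tags, the worst-case expected error of the worst tag has exact order $\ln n/n$.

As usual for minimax lower bounds, the hard distributions depend on $n$. They use a linear kernel on a finite set.

## 2. Related Work

**Kernel Metric Learning** The analysis in [6] concerns the spectral-norm error of RKML under an eigengap condition. Verma and Branson [13] bound the sample complexity of Mahalanobis metric learning, and Tatli et al. [12] give generalization bounds for kernel metrics learned from triplets. These studies do not determine the cost of rank truncation.

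**Principal Component Regression** The closest upper bound is due to Dicker, Foster and Hsu [4]. For a bounded kernel and no noise, it gives risk $O(\ln n/n)$ for PCR with a suitable eigenvalue threshold. Hucker and Wahl [8] obtain bounds without logarithms for sub-Gaussian features. Dhillon et al. [3] prove that PCR is within a factor 4 of ridge under fixed design. Kim et al. [9] prove that threshold-tuned PCR dominates all monotone spectral filters under Gaussian design with bounded signal-to-noise ratio. Our example lies outside their assumptions. Green and Romanov [7] compare PCR with ridge in proportional asymptotics, and Zhao [14] studies a different weakness of rank selection, a shift in the inverse weights of the retained components. We know of no earlier proof that the best fixed rank misses the minimax rate for bounded kernels, and no earlier distribution-free bound of order $o(\ln n/n)$ for it.

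**Techniques** The $O(1/n)$ bound for ridge is known; see Mourtada and Rosasco [11]. Our construction combines the coupon collector effect with a two-level resonance like the one in continuous-time quantum search [5]. The upper bound uses a ghost sample, a perturbation argument of Davis–Kahan type [2], and the moment inequalities of [1]. Leave-one-out analysis of spectral filters through divided differences, used in Lemma 5, also appears in [9].

## 3. Rank Regularization in Kernel Metric Learning

Let $\kappa$ be a kernel with separable Reproducing Kernel Hilbert Space $\mathcal H$. We identify an image $\mathbf x$ with its feature vector $x=\kappa(\mathbf x,\cdot)$, and write $y\in\{0,1\}^m$ for its tags. The training pairs $(x_i,y_i)$, $i\le n$, are i.i.d. Let $K$ be their kernel matrix and $Y$ their $n\times m$ tag matrix. Following [6], we assume

$$\mathbf{A1}:\quad \|x\|\le1\ \text{ and }\ y_k=\langle g_k,x\rangle\ \text{ almost surely, for some } g_1,\dots,g_m\in\mathcal H .$$

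The target operator is $T_*=\sum_kg_kg_k^\top$, and $\Sigma=\mathrm E[xx^\top]$. The letters $c,C,n_0$ denote positive absolute constants.

### 3.1. The Estimator and Its Loss

We study the version of RKML analyzed in [6], with similarities $y_i^\top y_j$ and no Nyström approximation:

$$\widehat T_r=\sum_{i,j}A_{ij}x_ix_j^\top,\qquad A=K_r^\dagger YY^\top K_r^\dagger .$$

Here $K_r$ is a best approximation of $K$ of rank at most $r$.

Let $S=\sum_ix_ix_i^\top$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$ and orthonormal eigenvectors $u_j$, with ties broken by any measurable rule. Let $P_r$ project onto the $u_j$ with $j\le r$ and $\mu_j>0$, and put $Q_r=I-P_r$. The singular value decomposition of the sample gives

$$\widehat T_r=P_rT_*P_r=\sum_k\widehat g_k\widehat g_k^\top,\qquad \widehat g_k=P_rg_k .$$

Thus $\widehat g_k$ is the kernel PCR estimate of tag $k$. We measure accuracy by the loss that defines $T_*$ in [6], and by the error on each tag:

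$$\mathcal L(T)=\mathrm E_{x,x'}\big(y^\top y'-\langle x,Tx'\rangle\big)^2,\qquad \mathcal E_k(r)=\mathrm E_x\big(y_k-\langle\widehat g_k,x\rangle\big)^2 .$$

Note that $\mathcal L(T)=\|\Sigma^{1/2}(T-T_*)\Sigma^{1/2}\|_F^2$. For $0\preceq Q\preceq I$, the identity $T_*-(I-Q)T_*(I-Q)=QT_*+(I-Q)T_*Q$ therefore gives

$$\mathcal L\big((I-Q)T_*(I-Q)\big)\le4\operatorname{tr}(T_*^2\,Q\Sigma Q).\tag{1}$$

**Remark** Theorem 1 of [6] compares $\widehat T_r$ with the best rank-$r$ approximation of $T_*$ in spectral norm. That comparison needs a further assumption. Take two orthonormal images with probabilities $2/3$ and $1/3$, and tag only the second. For large $n$, with high probability, the eigengap condition holds at $r=1$ and $\widehat T_1=0$, although $T_*$ has rank one and norm one. We therefore work with $\mathcal L$.

### 3.2. Theoretical Limits of RKML

**Theorem 1** *For every $n\ge n_0$ and $m\ge1$, there is a finitely supported distribution satisfying* **A1**, *with $\|g_k\|^2=2$ for all $k$, such that the following hold for every fixed rank $r\ge1$.*

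*(a) If $m=1$, then with probability at least $1-n^{-1/21}$,*
$$\min\{\mathcal L(\widehat T_r),\ \mathcal E_1(r)\}\ge c\,\frac{\sqrt{\ln n}}{n}.$$

*(b) For every $m$,*
$$\max_k\mathrm E\,\mathcal E_k(r)\ge c\,\frac{\min\{\sqrt{m\ln n},\ \ln n\}}{n}.$$

**Theorem 2** *For every $n\ge n_0$ and every distribution satisfying* **A1**, *there is a rank $r$, depending only on $n$ and the distribution, such that*

$$\mathrm E\,\mathcal L(\widehat T_r)\le C\|T_*\|_F^2\frac{\sqrt{\ln n\ln\ln n}}{n},\qquad \sum_k\mathrm E\,\mathcal E_k(r)\le C\sum_k\|g_k\|^2\,\frac{\sqrt{\ln n\ln\ln n}}{n}.$$

*The same holds for real-valued noiseless tags.*

The proofs are in Supplements A and B.

**Remark** Over all distributions satisfying **A1** with $\|T_*\|_F\le2$, the theorems give

$$c\,\frac{\sqrt{\ln n}}n\ \le\ \sup\ \min_r\ \mathrm E\,\mathcal L(\widehat T_r)\ \le\ C\,\frac{\sqrt{\ln n\ln\ln n}}n .$$

Part (a) extends to any rank chosen independently of the training sample. By a union bound, it also holds with probability tending to one for any data-dependent choice from a fixed list of at most $n^{1/22}$ ranks. This includes cross-validation over such a list. Part (b) is sharp for $m\ge\ln n$, because (6) below gives $\mathrm E\,\mathcal E_k(n)\le C\|g_k\|^2\ln n/n$.

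## 4. The Hard Distribution

### 4.1. Setup

Put $d=\lfloor n^{1/5}\rfloor$ and $\lambda=\frac12\ln d$. We may assume $m\le\lambda$: for larger $m$, build $\lfloor\lambda\rfloor$ tags and repeat one of them. Set

$$q=\lfloor\sqrt{\lambda/m}\rfloor,\qquad J=mq,\qquad\text{so that}\quad \tfrac12\sqrt{m\lambda}\le J\le\lambda,\quad \lambda/q\ge\sqrt{m\lambda}.$$

Let $\mathcal H$ have the orthonormal basis $a_k$, $h_j$, $e_{ji}$, where $1\le k\le m$, $0\le j<J$ and $1\le i\le d$. *Block $j$* is the span of $h_j,e_{j1},\dots,e_{jd}$, and $I_j$ is the projection onto it. Let $\mathcal H_0$ be the sum of the blocks, and let $\mathbf 1_j=\sum_ie_{ji}$.

Split $\{0,\dots,J-1\}$ into consecutive groups $\mathcal J_1,\dots,\mathcal J_m$ of size $q$. Define

$$\gamma_k=q^{-1/2}\sum_{j\in\mathcal J_k}h_j,\qquad g_k=a_k+\gamma_k,\qquad \Gamma v=v-\sum_k\langle\gamma_k,v\rangle a_k\quad(v\in\mathcal H_0).$$

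Then $\|\Gamma\|\le\sqrt2$, and the range of $\Gamma$ is orthogonal to every $g_k$. On $\mathcal H_0$ define $B=\sum_jB_j$ by

$$B_0=d^{-2}b_0b_0^\top,\quad b_0=h_0+d^{-1/4}\mathbf 1_0,\qquad B_j=jI_j+d^{-1}(h_j\mathbf 1_j^\top+\mathbf 1_jh_j^\top)\quad(j\ge1).$$

For large $n$ we have $B_j\succeq(j/2)I_j$, $\|B_0\|\le1/d$, $\|B\|\le J$ and $\operatorname{tr}B\le J^2d$.

The distribution has three kinds of images.

- *Tagged images.* Each $a_k$ has probability $1/(2m)$.
- *Rare images.* Each $e_{ji}$ has probability $\lambda/n$.
- *Background images.* With the remaining probability $\omega\ge1/4$, the image is $\Gamma v$ with $v=\sqrt{\operatorname{tr}B/(\omega n)}\,w$. Here $w$ is drawn from an orthonormal eigenbasis of $B$ that respects the blocks, with probability proportional to its eigenvalue.

The image $a_k$ has tag $k$ only, and the other images have no tags. For large $n$ all norms are at most one, so **A1** holds. The untagged images contribute to $\Sigma$ the operator

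$$\Sigma_0=\frac1n\Big(\lambda\sum_{j,i}e_{ji}e_{ji}^\top+\Gamma B\Gamma^\top\Big).\tag{2}$$

### 4.2. Why Every Rank Fails

We outline the argument of Supplement A. About $\sqrt d$ rare images in each block are missing from the sample. Let $f_j$ be their normalized sum. For $j\ge1$, the background makes $h_j+f_j$ and $h_j-f_j$ approximate eigenvectors of $S$, with eigenvalues just above and just below $j$. A large cluster of other eigenvalues lies between these two.

The cluster sizes fluctuate, so a fixed rank almost never falls between two clusters. A cut inside cluster $j$ keeps $h_j+f_j$ and discards $h_j-f_j$. This moves weight from $h_j$ onto unseen images, at a cost of order $\lambda/(qn)$. Block $0$ imposes the same cost when nothing is truncated. A cut at level $J$ or higher causes a bias of order $J/n$. Our choice of $q$ balances the two costs.

### 4.3. Comparison with Ridge Regularization

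For completeness we recall why the minimax rate is $1/n$; compare [11]. Take $A=(K+I)^{-1}YY^\top(K+I)^{-1}$, which is also automatically PSD. The learned operator is $(I-Q)T_*(I-Q)$ with $Q=(S+I)^{-1}$.

For a fresh image $x$, let $S_+=S+xx^\top$. The Sherman–Morrison formula gives $|\langle x,Qg\rangle|\le2|\langle x,(S_++I)^{-1}g\rangle|$ for every $g$. By exchangeability,

$$\mathrm E\langle x,Qg\rangle^2\le\frac4{n+1}\,\mathrm E\langle g,S_+(S_++I)^{-2}g\rangle\le\frac{\|g\|^2}{n}.$$

Each tag thus has expected error at most $\|g_k\|^2/n$. By (1), the expected loss is at most $4\|T_*\|_F^2/n$.

No estimator has a better order. Take three orthonormal images with probabilities $1/2$, $1/(2n)$ and the remainder. Tag the first, leave the third untagged, and tag the second by a fair coin. The second is unseen with probability at least $1/2$, so every estimator has average loss at least $1/(32n)$.

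## 5. Conclusions and Future Work

For bounded kernels and noiseless targets of bounded norm, the best fixed rank misses the minimax rate by a factor $(\ln n)^{1/2+o(1)}$. Replacing truncation by a ridge removes this factor and keeps the PSD property.

A factor $\sqrt{\ln\ln n}$ remains between our bounds. We have not settled whether the lower bound holds for the Gaussian kernel, and it makes no claim about truncation at an eigenvalue threshold. The separation is asymptotic and says little about datasets of practical size.

## Supplement A. Proof of Theorem 1

Fix $r$, and write $P=P_r$ and $Q=Q_r$. Throughout, $n$ is large and $m,q\le J\le\ln n$.

### A.1. A Typical Sample

Let $n_k$ and $N_{ji}$ count the occurrences of $a_k$ and $e_{ji}$. Let $\widehat B$ be the sum of $vv^\top$ over the background draws. Then

$$S=\sum_kn_ka_ka_k^\top+N+\Gamma\widehat B\Gamma^\top,\qquad N=\sum_{j,i}N_{ji}e_{ji}e_{ji}^\top .$$

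Put $Z_j=\#\{i:N_{ji}=0\}$ and $D_\tau=\#\{(j,i):j+N_{ji}>\tau\}$. Consider three events.

- **(E1)** All $n_k\ge n/(4m)$, $\|\widehat B-B\|\le1/d$, and the eigenvector parallel to $b_0$ is drawn at least once.
- **(E2)** $\sqrt d/2\le Z_j\le2\sqrt d$ for all $j$.
- **(E3)** $|D_\tau-r|>2J$ for all $0\le\tau<J$.

We have $\mathrm E\widehat B=B$ and $\mathrm E\|\widehat B-B\|_F^2\le(\operatorname{tr}B)^2/(\omega n)\le4J^4d^2/n$. Each draw selects the direction $b_0$ with probability at least $d^{-5/2}/(4J^2)$. By Markov's and Chebyshev's inequalities, (E1) fails with probability $O(J^4/d)$.

By Le Cam's inequality, the number of rare draws is within total variation distance $(Jd\lambda)^2/n$ of a Poisson variable. Conditioning on this number shows that $(N_{ji})$ is within the same distance of independent Poisson$(\lambda)$ variables.

In the Poisson model, $Z_j\sim\mathrm{Bin}(d,d^{-1/2})$, so (E2) fails with probability $O(J/\sqrt d)$. Block $\tau$ contributes the independent summand $d-Z_\tau$ to $D_\tau$. The atoms of this binomial variable have mass $O(d^{-1/4})$, so (E3) fails with probability $O(J^2d^{-1/4})$.

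Hence all three events hold with probability at least $1-n^{-1/21}$. We assume them in A.2–A.4.

### A.2. Locating the Cut

Let $t$ be the least $\tau\in\{0,\dots,J-1\}$ with $D_\tau<r$, or $t=J$ if there is none.

The span of the $e_{ji}$ has codimension $m+J\le2J$. The compression of $S$ to this span is within $2/d$, in spectral norm, of the diagonal matrix with entries $j+N_{ji}$. By (E3), we have $r+1\le D_{t-1}$ when $t\ge1$, and $r-2J>D_t$ when $t<J$. Cauchy interlacing and Weyl's inequality give

$$\mu_{r+1}\ge t-2/d\quad(t\ge1),\qquad \mu_r\le t+2/d\quad(1\le t<J).\tag{3}$$

### A.3. Two Approximate Eigenvectors in Each Block

Define

$$f_j=Z_j^{-1/2}\sum_{i:N_{ji}=0}e_{ji},\qquad \tilde h_j=h_j-\frac1d\sum_{i:N_{ji}>0}\frac{e_{ji}}{N_{ji}},\qquad \eta_j=\frac{\sqrt{Z_j}}d .$$

Then $\|\tilde h_j-h_j\|\le d^{-1/2}$ and $\eta_j\asymp d^{-3/4}$. For $j\ge1$, direct multiplication gives

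$$(N+B-j)f_j=\eta_jh_j,\qquad (N+B-j)\tilde h_j=\eta_jf_j-\frac1{d^2}\Big(\sum_{i:N_{ji}>0}\frac1{N_{ji}}\Big)h_j .$$

The last term has norm at most $1/d$.

To pass from $N+B$ to $S$, associate with $w\in\mathcal H_0$ the vector $w'=w+\sum_kn_k^{-1}\langle\gamma_k,\widehat Bw\rangle a_k$. It satisfies

$$\|w'-w\|=O(J^2/n)\|w\|,\qquad Sw'=(N+\widehat B)w+\Gamma\widehat B\Gamma^\top(w'-w).$$

Consequently, for $1\le j<J$, the vectors $w_j^\pm=(\tilde h_j\pm f_j)'$ obey

$$\|(S-j\mp\eta_j)w_j^\pm\|=O(1/d),\qquad\|w_j^\pm-(h_j\pm f_j)\|=O(d^{-1/2}).\tag{4}$$

### A.4. The Error of Each Cut

Define $k$ by $t\in\mathcal J_k$ if $t<J$, and put $k=m$ if $t=J$.

Suppose first that $|\langle\widehat g_k,a_k\rangle|<1/2$. Then $\mathcal E_k(r)\ge1/(8m)$, and for $m=1$ the pair $(a_1,a_1)$ gives $\mathcal L(\widehat T_r)\ge9/64$. These exceed the required bounds.

Otherwise, we claim that

$$\langle\widehat g_k,\Sigma_0\widehat g_k\rangle\ge c\sqrt{m\lambda}/n.\tag{5}$$

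The left side is at most $\mathcal E_k(r)$. For $m=1$ it is also at most $8\mathcal L(\widehat T_r)$, as one sees by pairing $a_1$ with an untagged image. We prove (5) in three cases.

*Case $1\le t<J$.* By (3), both $\mu_r$ and $\mu_{r+1}$ lie within $2/d$ of $t$. Every discarded eigenvalue is thus at distance at least $\eta_t/2$ from $t+\eta_t$, and every retained eigenvalue is at least that far from $t-\eta_t$. By (4), $\|Qw_t^+\|$ and $\|Pw_t^-\|$ are $O(d^{-1/4})$. Since $f_t=(w_t^+-w_t^-)/2+O(d^{-1/2})$, we get

$$Pf_t=\tfrac12(h_t+f_t)+O(d^{-1/4}).$$

Therefore $|\langle\widehat g_k,f_t\rangle|=|\langle g_k,Pf_t\rangle|\ge1/(3\sqrt q)$. By (2), the left side of (5) is at least $\lambda/(9qn)$.

*Case $t=0$.* The sample lies in the span of the tagged images, the blocks $j\ge1$, the observed $e_{0i}$, and $b_0$. Hence $\operatorname{rank}S\le D_0+m+J<r$, and $Q$ projects onto $\ker S$.

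By (E1), $\widehat B$ is positive definite on every block $j\ge1$, and is a positive multiple of $b_0b_0^\top$ on block $0$. So $\ker S$ consists of the vectors orthogonal to $b_0$ in the span of $h_0$ and the unobserved $e_{0i}$. With $\rho=d^{-1/4}\sqrt{Z_0}\in[2^{-1/2},2^{1/2}]$, this gives

$$Pf_0=\frac{\rho}{1+\rho^2}(h_0+\rho f_0).$$

Again $|\langle\widehat g_k,f_0\rangle|\ge1/(3\sqrt q)$, and (5) follows as before.

*Case $t=J$.* All retained eigenvalues are at least $J-2/d$. By (4), $\|Ph_j\|=O(d^{-1/2})$ for $1\le j<J$. For $j\in\mathcal J_m\setminus\{0\}$, it follows that

$$|\langle\widehat g_m,\Gamma h_j\rangle|=\big|\langle g_m,Ph_j\rangle-q^{-1/2}\langle\widehat g_m,a_m\rangle\big|\ge\frac1{3\sqrt q}.$$

Since $B\succeq\sum_j(j/2)h_jh_j^\top$, the left side of (5) is at least $\sum_{j\in\mathcal J_m}j/(18qn)\ge(J-1)/(36n)$.

This proves (5). As $\lambda\asymp\ln n$, part (a) follows.

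### A.5. A Fixed Bad Tag

The tag $k$ above depends on the sample only through $t$. For part (b), it remains to show that $t$ is nearly deterministic.

Work in the Poisson model, and put $\pi_\tau=e^{-\lambda}\lambda^\tau/\tau!$. These numbers are nondecreasing for $\tau\le J$, and $d\pi_0=\sqrt d$. For $\tau<J$,

$$\mathrm E(D_{\tau-1}-D_\tau)\ge d\pi_\tau,\qquad \operatorname{Var}D_\tau\le\mathrm E(Jd-D_\tau)\le J^2d\pi_\tau .$$

Define $\bar t$ like $t$, with $\mathrm ED_\tau$ in place of $D_\tau$. If $|t-\bar t|\ge2$, then $|D_\tau-\mathrm ED_\tau|\ge d\pi_\tau$ for $\tau=\bar t-2$ or $\tau=\bar t+1$. By Chebyshev's inequality, this has probability at most $2J^2/\sqrt d$.

Returning to the original model, one of three fixed values of $t$ occurs together with (E1)–(E3) with probability at least $1/4$. The corresponding tag proves part (b). ∎

## Supplement B. Proof of Theorem 2

We may assume that $\mathcal H$ is infinite dimensional. Put

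$$\ell=\ln n,\qquad p=2\ln\ell,\qquad L=\sqrt{p\ell},\qquad\Lambda=n\Sigma .$$

We prove that for every PSD operator $G$ with trace one, there is a deterministic $r$ with

$$\mathrm E\operatorname{tr}(G\,Q_r\Lambda Q_r)\le CL.\tag{$*$}$$

The theorem follows from (1) on taking $G=\frac12(T_*^2/\operatorname{tr}T_*^2+T_*/\operatorname{tr}T_*)$. The case $T_*=0$ is trivial.

The proof rests on a dichotomy. Where eigenvalues are dense, a fixed rank locates the cut accurately (Lemma 3). Where they are sparse, the eigenvectors near the cut have small population variance (Lemma 4).

We use two published inequalities. The first is the operator Bernstein inequality [10], in the form underlying [4, Theorem 1]. For $\tau\ge C$, it gives $\|(\Lambda+\tau)^{-1/2}(S-\Lambda)(\Lambda+\tau)^{-1/2}\|\le1/2$ except with probability $Cne^{-3\tau/28}$. Taking $\tau=30\ell$, we obtain an event $\Omega$ of probability at least $1-1/n$ on which

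$$\Lambda\preceq2S+30\ell I,\qquad S\preceq2\Lambda+30\ell I.\tag{6}$$

The second is [1, Theorems 3 and 4]. Let $F$ be a function of independent variables, and let $F_i$ be a function of all but the $i$-th. If $0\le F-F_i\le\alpha$ for all $i$, then for $p\ge2$ the $L^p$ norms satisfy

$$\|F-\mathrm EF\|_p\le C\Big(\sqrt{p\,\big\|\textstyle\sum_i(F-F_i)^2\big\|_{p/2}}+p\alpha\Big).\tag{7}$$

### B.1. Adding and Deleting One Image

Write $1_W(H)$ for the spectral projection of an operator $H$ onto a set $W$.

**Lemma 1** *Let $H$ be a symmetric matrix, $H_+=H+vv^\top$, and $a<b$. If $\langle v,(H_+-a)^{-1}1_{>b}(H_+)v\rangle\le1/2$, then*
$$\|1_{\le a}(H)v\|\le2\|1_{\le b}(H_+)v\|.$$
*The hypothesis holds whenever $\|v\|\le1$ and $b=a+2$.*

*Proof.* Let $Hu=\mu u$ with $\mu\le a$. Then $(H_+-\mu)u=\langle u,v\rangle v$, so

$$\langle u,1_{>b}(H_+)v\rangle=\langle u,v\rangle\,\langle v,(H_+-\mu)^{-1}1_{>b}(H_+)v\rangle .$$

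The last factor lies in $[0,1/2]$. Hence $|\langle u,1_{\le b}(H_+)v\rangle|\ge|\langle u,v\rangle|/2$. Sum the squares over an orthonormal family of such eigenvectors spanning the range of $1_{\le a}(H)$. ∎

The formula $\operatorname{tr}X_+=\max_{0\preceq P\preceq I}\operatorname{tr}(PX)$ for the positive part of a symmetric matrix $X$ also gives

$$\|1_{\le b}(H+vv^\top)v\|^2\le\operatorname{tr}(b-H)_+-\operatorname{tr}(b-H-vv^\top)_+\le\|1_{\le b}(H)v\|^2.\tag{8}$$

For a PSD operator $H$ of finite rank and $b>0$, define

$$\Psi_{r,b}(H)=\sum_{j\le r}(b-\mu_j(H))_+ .$$

This is nonincreasing in $H$. Let a tilde denote compression to the span of the top $r$ eigenvectors of $H$. By interlacing,

$$\Psi_{r,b}(H)=\operatorname{tr}(b-\tilde H)_+,\qquad\Psi_{r,b}(H\pm vv^\top)\le\operatorname{tr}(b-\tilde H\mp\tilde v\tilde v^\top)_+ .\tag{9}$$

**Lemma 2** *Let $H=\sum_ix_ix_i^\top$ be a finite sum with $\|x_i\|\le1$. The numbers $\delta_i=\Psi_{r,b}(H-x_ix_i^\top)-\Psi_{r,b}(H)$ lie in $[0,1]$, and*
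$$\sum_i\delta_i\le4(b+2)\,\#\{j\le r:\mu_j(H)\le b+2\}.$$

*Proof.* By (9) and (8), $\delta_i\le\|1_{\le b}(\tilde H-\tilde x_i\tilde x_i^\top)\tilde x_i\|^2\le1$. By Lemma 1, this squared norm is at most $4\|1_{\le b+2}(\tilde H)\tilde x_i\|^2$. These bounds sum to $4\operatorname{tr}(\tilde H1_{\le b+2}(\tilde H))$. ∎

### B.2. Dense Parts of the Spectrum

For an interval $W\subset(0,\infty)$, let $\nu(W)$ count the eigenvalues of $S$ in $W$, and put $M(W)=\|\nu(W)\|_p$. For $a,\sigma>0$, define the smoothed count

$$F_{a,\sigma}=\sum_j\min\{1,(\mu_j-a)_+/\sigma\},\qquad\text{so that}\quad\nu(a+\sigma,\infty)\le F_{a,\sigma}\le\nu(a,\infty).$$

Apply Lemma 2 to each realized sample, with $r=\nu(a,\infty)$ and $b=a+\sigma$. Deleting $x_i$ lowers $F_{a,\sigma}$ by an amount in $[0,\delta_i/\sigma]$, and $\sum_i\delta_i^2\le4(b+2)\,\nu(a,b+2]$. If $b+2\le10L$, then (7) and $p\le L$ give

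$$\|F_{a,\sigma}-\mathrm EF_{a,\sigma}\|_p\le\frac C\sigma\sqrt{pL\max\{1,\,M(a,a+\sigma+2]\}}.\tag{10}$$

Let $s_0=C_1p$, where $C_1$ is a sufficiently large absolute constant. For a scale $s\in[s_0,L]$, put $\Theta=\Theta(s)=100L/s$. Note that $\Theta\ge100$.

**Lemma 3** *If $(a,b]\subset[L,9L]$ and $M(a,b]\ge\Theta$, there is a deterministic $r$ such that, with probability at least $1-2e^{-p}$,*
$$\nu(b+s/8,\infty)\le r\le\nu(a-s/8,\infty)-\Theta/2 .$$

*Proof.* Put $\sigma_k=2^{-k}s/32$. Starting from $(a_0,b_0]=(a,b]$, define $a_{k+1}=a_k-\sigma_k$ and $b_{k+1}=b_k+\sigma_k+2$. For $k\le\lceil p\rceil$, these intervals lie in $(a-s/8,b+s/8]$.

Let $M_k=M(a_k,b_k]$ and $\xi_k=2\cdot4^{-k}M_k/\Theta$. Then $\xi_0\ge2$ and $\xi_k\le n$. Since $2^{2^p}>n$, some $k<\lceil p\rceil$ has $\xi_{k+1}\le\xi_k^2$. Equivalently,

$$M_{k+1}\le8\cdot4^{-k}M_k^2/\Theta .$$

Take $F^-=F_{a_{k+1},\sigma_k}$ and $F^+=F_{b_k,\sigma_k}$. By (10),

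$$\|F^\pm-\mathrm EF^\pm\|_p\le C\sigma_k^{-1}\sqrt{pLM_{k+1}}\le CM_k\sqrt{p/s}\le M_k/100 .$$

Because $0\le\nu(a_k,b_k]\le F^--F^+$, it follows that $\mathrm EF^--\mathrm EF^+\ge0.98M_k$. By Markov's inequality, with probability at least $1-2e^{-p}$ both counts are within $0.03M_k$ of their means. On that event, $r=\lceil\mathrm EF^++0.03M_k\rceil$ satisfies $F^+\le r\le F^--\Theta/2$. ∎

### B.3. Sparse Parts of the Spectrum

A direction with large population variance makes eigenvalues rise quickly when images are added. Lemma 2 limits how quickly they can fall when images are deleted. The next lemma compares the two rates.

**Lemma 4** *Fix $r\ge1$, $s\in[s_0,L]$ and $b\in[L,9L]$. Let $\beta=C_2L^2/s$, where $C_2$ is a sufficiently large absolute constant. Let $\mathcal A$ be the event that all of the following hold:*

- *the inequalities (6);*
- *$\#\{j\le r:\mu_j\le b+2\}\le6\Theta$;*
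- *some unit vector $u\in\operatorname{span}\{u_j:j\le r,\ \mu_j\le b-s/4\}$ has $\langle u,\Lambda u\rangle\ge\beta$.*

*Then $\Pr(\mathcal A)\le2e^{-p}$.*

*Proof.* Draw $n'=\lceil16pn/\beta\rceil$ further images, and put $\varepsilon=n'/n\le17p/\beta$. Then

$$\varepsilon\ell/s\le17/C_2,\qquad\varepsilon L\Theta\le1700p/C_2.$$

Write $S_t=\sum_{i\le t}x_ix_i^\top$, $V=S_{n+n'}-S$ and $\Psi=\Psi_{r,b}$.

*Adding images.* Condition on a training sample in $\mathcal A$, and choose $u$ as above. Let $\beta'=\langle u,\Lambda u\rangle$ and $R=(S+15\ell)^{-1}$. The variable $\langle u,Vu\rangle$ has mean $\varepsilon\beta'\ge16p$, and its variance is at most its mean. By (6), $\Lambda R\Lambda\preceq2\Lambda$, so

$$\mathrm E\langle Vu,RVu\rangle\le\varepsilon^2\langle u,\Lambda R\Lambda u\rangle+\varepsilon\beta'\|R\|\le\varepsilon\beta'(2\varepsilon+1/\ell).$$

By Chebyshev's and Markov's inequalities, with probability at least $1/2$ the vector $v=Vu/\langle u,Vu\rangle^{1/2}$ is defined and satisfies

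$$\langle u,v\rangle^2\ge\varepsilon\beta'/2\ge8p,\qquad\langle v,Rv\rangle\le8(2\varepsilon+1/\ell).$$

Also $vv^\top\preceq V$, by Cauchy–Schwarz.

Put $a=b-s/4$. For $\mu>b$ we have $(\mu-a)^{-1}\le(64\ell/s)(\mu+15\ell)^{-1}$. The quantity in the hypothesis of Lemma 1, for $\tilde S$ and $\tilde v$, is therefore at most

$$\frac{64\ell}s\langle v,Rv\rangle\le\frac{512(2\varepsilon\ell+1)}s\le\frac12 .$$

Now (9), (8) and Lemma 1 yield

$$\Psi(S)-\Psi(S+V)\ge\Psi(S)-\Psi(S+vv^\top)\ge\tfrac14\langle u,v\rangle^2\ge2p.\tag{11}$$

*Deleting images.* Remove the conditioning. For $n<t\le n+n'$, set

$$\Delta_t=\big(\Psi(S_{t-1})-\Psi(S_t)\big)\cdot\mathbb 1\big[\#\{j\le r:\mu_j(S_t)\le b+2\}\le6\Theta\big].$$

Let $\mathcal F_t$ be generated by the multiset $\{x_1,\dots,x_t\}$ and the sequence of later images. These $\sigma$-fields grow as $t$ decreases, and $\Delta_t\in[0,1]$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_t$, the image $x_t$ is uniform on the multiset. Lemma 2 thus gives $\mathrm E[\Delta_t\mid\mathcal F_t]\le240L\Theta/n$. Using $e^\Delta\le1+2\Delta$ and conditioning successively,

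$$\mathrm E\exp\sum_t\Delta_t\le\exp(480\varepsilon L\Theta)\le e^p .$$

So $\Pr(\sum_t\Delta_t\ge2p)\le e^{-p}$. On $\mathcal A$ every indicator equals one, since eigenvalues are nondecreasing in $t$. The sum then equals $\Psi(S)-\Psi(S+V)$, and (11) gives $\Pr(\mathcal A)/2\le e^{-p}$. ∎

### B.4. Smooth Cutoffs

**Lemma 5** *For each $z\ge1$ there is a function $f:[0,\infty)\to[0,1]$, equal to $1$ on $[0,z]$ and to $0$ on $[z+1,\infty)$, with $\mathrm E[f(S)\Lambda f(S)]\preceq CzI$.*

*Proof.* Rescale a fixed smooth step to a function $\varphi$ that rises from $0$ at $1/(2z+1)$ to $1$ at $1/(2z)$. Then $\varphi'(\xi)=\int e^{\mathrm it\xi}\psi(t)\,dt$ with $\int|\psi|\le Cz^2$. Put $f(\mu)=\varphi(1/(\mu+z))$.

Take $n+1$ images, and let $S_+=\sum_{i\le n+1}x_ix_i^\top$ and $S^{(i)}=S_+-x_ix_i^\top$. Set $R_+=(S_++z)^{-1}$ and $R_i=(S^{(i)}+z)^{-1}$, so that $R_i-R_+=R_ix_ix_i^\top R_+$. Duhamel's formula gives

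$$f(S^{(i)})-f(S_+)=\int\psi(t)\int_0^1e^{\mathrm i(1-\theta)tR_i}\,R_ix_ix_i^\top R_+\,e^{\mathrm i\theta tR_+}\,d\theta\,dt .$$

Since $\|R_ix_i\|\le1/z$, Minkowski's inequality shows that for every unit vector $g$,

$$\Big(\sum_i\big\|(f(S^{(i)})-f(S_+))g\big\|^2\Big)^{1/2}\le Cz\,\|S_+^{1/2}R_+\|\le C\sqrt z .$$

Moreover, $\sum_i\langle x_i,f(S_+)g\rangle^2\le z+1$. Hence $\sum_i\langle x_i,f(S^{(i)})g\rangle^2\le Cz$. The expectation of this last sum is $(n+1)\,\mathrm E\langle f(S)g,\Sigma f(S)g\rangle$. ∎

### B.5. Choosing the Rank

Call an event *likely* if it fails with probability $O(e^{-p})$.

The set function $\mathfrak m(W)=\mathrm E\operatorname{tr}(G1_W(S))$ is a probability measure. By the weak-type Hardy–Littlewood maximal inequality, some $z\in[5L,6L]$ satisfies

$$\mathfrak m([z-t,z+t])\le Ct/L\qquad\text{for all }t>0.$$

Consider the scales $s_0,2s_0,4s_0,\dots$ that do not exceed $L$. Call a scale $s$ *dense* if $M(z-2s,z-s]\ge\Theta(s)$. If a dense scale exists, let $s$ be the smallest one and put $W=(z-3s,z]$. Otherwise, let $s$ be the largest scale, so that $s>L/2$, and put $W=[0,\infty)$. In both cases

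$$\mathfrak m(W)\le Cs/L.\tag{12}$$

Set $z'=z-13s/16$. We find a deterministic $r$ for which the following are likely.

1. Every eigenvalue above $z'$ is retained by $P_r$.
2. Every retained eigenvalue that is at most $z'+1$ lies in $W$.
3. Every unit vector $u\in\operatorname{span}\{u_j:j\le r,\ \mu_j\le z'+1\}$ has $\langle u,\Lambda u\rangle\le CL^2/s$.

*Case $s=s_0$.* This scale is dense. Lemma 3, applied to $(z-2s,z-s]$, supplies a rank for which properties 1 and 2 are likely. Property 3 follows from (6), since $2z+30\ell\le C\ell$ and $\ell=C_1L^2/s_0$.

*Case $s>s_0$.* The scale $s/2$ is not dense, so $M(z-s,z-s/2]<2\Theta$, where $\Theta=\Theta(s)$. Let $F=F_{z-7s/8,\,s/16}$. By (10),

$$\|F-\mathrm EF\|_p\le C\Theta\sqrt{p/s}\le\Theta/100.$$

Choose $r=\lceil\mathrm EF+0.03\Theta\rceil$. By Markov's inequality, it is likely that

$$\nu(z',\infty)\le r\le\nu(z-7s/8,\infty)+0.07\Theta,\qquad\nu(z-s,z-s/2]\le2e\Theta.\tag{13}$$

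The first inequality is property 1. If no scale is dense, property 2 is trivial. Otherwise, Lemma 3 makes $\nu(z-3s,z-7s/8]\ge\Theta/2$ likely. Then (13) gives $r\le\nu(z-3s,\infty)$, which implies property 2.

By (13), we also have $\#\{j\le r:\mu_j\le z-s/2\}\le6\Theta$. Apply Lemma 4 with $b=z-s/2-2$. Since $z'+1\le b-s/4$, property 3 is likely.

### B.6. Bounding the Loss

Let $f$ be the function of Lemma 5 at level $z'$. When properties 1–3 hold, property 1 gives $Q_r=f(S)-f(S)P_r$. Properties 2 and 3 then give

$$Q_r\Lambda Q_r\preceq2f(S)\Lambda f(S)+C\frac{L^2}s\,1_W(S).$$

By Lemma 5 and (12), this event contributes at most $CL$ to $(*)$.

It remains to treat the exceptional samples. Some sample in $\Omega$ satisfies property 1, so (6) shows that the $(r+1)$-th eigenvalue of $\Lambda$ is at most $2z+30\ell$. Applying (6) again, every sample in $\Omega$ has $\mu_{r+1}\le C\ell$, and hence $Q_r\Lambda Q_r\preceq C\ell I$. The exceptional samples in $\Omega$ therefore contribute $O(\ell e^{-p})=O(1)$. Since $\|\Lambda\|\le n$, the complement of $\Omega$ contributes at most $1$. This proves $(*)$ and Theorem 2. ∎
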